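\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend\medskip}

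\begin{document}

\begin{center}
{\bfseries\Large Closed forms of $\psi$-estimators and\\[1mm] maximum likelihood estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study which $\psi$-estimators can be written in closed form, assuming that $\psi$ is real analytic in the parameter. A closed form may contain radicals, logarithms, arbitrary meromorphic functions, indefinite integrals and an arbitrary link function. For a scalar parameter, we prove that the weighted $\psi$-estimator has a closed form if and only if the functions $\psi(x,\cdot)$ parametrize an algebraic curve of degree at most four. Bajraktarevi\'c-type estimators correspond to degree one. In every dimension, we prove that a model with a closed-form maximum likelihood estimator is a (possibly curved) exponential family, in which the derivatives of orders one to five of the log-likelihood at a single point form a sufficient statistic. The number five is sharp. Outside exponential families, if the score is meromorphic, we also exclude formulae for each sufficiently large sample size separately. As applications, we list the analytic location families with a closed-form likelihood solution, and we treat the Lomax, a Beta-type, Weibull, logistic and Cauchy distributions.
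\end{abstract}

\tableofcontents

\section{Introduction}

In this paper, we investigate when an estimating equation can be solved by a formula. Let $X$ be a nonempty set, $\Theta\subseteq\RR^d$ and $\psi:X\times\Theta\to\RR^d$. Given observations $x_1,\dots,x_n\in X$ and positive weights $\lambda_1,\dots,\lambda_n$, a weighted $\psi$-estimator is a solution of
\begin{equation}\label{eq}
 \sum_{i=1}^n\lambda_i\psi(x_i,t)=0,\qquad t\in\Theta,
\end{equation}
see Huber \cite{Hub} and Barczy and P\'ales \cite{BP1}. If $\psi(x,\cdot)$ is the gradient of a loss $\rho(x,\cdot)$, then \eqref{eq} is the first order condition for an M-estimator. If $\ee^{-\rho(\cdot,t)}$ is a density for each $t$, then it is the equation of the maximum likelihood estimator (MLE).

The work of Barczy and P\'ales \cite{BP2} on comparison and equality involves two kinds of estimators. The Bajraktarevi\'c-type function $\psi(x,t)=p(x)(F(x)-f(t))$ leads to the formula
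\begin{equation}\label{Baj}
 f^{-1}\bigg(\frac{\sum_{i=1}^n\lambda_ip(x_i)F(x_i)}{\sum_{i=1}^n\lambda_ip(x_i)}\bigg).
\end{equation}
For other functions, such as the scores of their Lomax and Beta-type examples, no formula is available. A main use of their comparison theorem is to order such estimators, or to bound them by estimators of the first kind. This leads to the question of where the boundary between the two kinds lies. A related question comes from statistical practice: the familiar smooth models with an explicit MLE are all exponential families, and one may ask whether this is necessary.

We answer both questions for functions $\psi$ that are real analytic in $t$. Theorem \ref{ThmA} states that, for $d=1$, a closed form exists if and only if a curve attached to $\psi$ is algebraic of degree at most four. Thus every closed form can be replaced by one that solves a linear, quadratic, cubic or quartic equation and then applies an inverse function as in \eqref{Baj}. Theorem \ref{ThmB} and Corollary \ref{CorB} state that, for every $d$, a closed-form MLE forces the model to be a possibly curved exponential family of order less than $\binom{d+5}{5}$. Here it is essential that the estimator is an extremum, since the conclusion fails for saddle points. These results concern formulae in the weights, and hence formulae in sample averages that are valid for all sample sizes. Theorem \ref{ThmC} also excludes unweighted formulae that change with the sample size.

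Section \ref{Sec_hist} describes earlier work. Section \ref{Sec_tow} contains the topological obstruction used in all the proofs. The three theorems are proved in Sections \ref{Sec_one}, \ref{Sec_multi} and \ref{Sec_fixed}, and they are applied in Section \ref{Sec_ex}.

We use the following notations. The set of positive reals is $\RR_{++}$, and $\PP^{N-1}$ is the complex projective space. For $s,v\in\CC^N$, we put $s\cdot v:=\sum s_iv_i$ and $v^\perp:=\{s:s\cdot v=0\}$. The symmetric and alternating groups are $S_r$ and $A_r$. Throughout, $k\geq4$ is an integer, $\Theta$ is a nonempty connected open subset of $\RR^d$, and $\psi(x,\cdot)$ is real analytic for every $x\in X$. The real linear span of the functions $\psi(x,\cdot)$, $x\in X$, is denoted by $V_\psi$, and $\rank(\psi):=\dim V_\psi$. Derivatives with respect to $t$ are denoted by $\partial_2$ and $\nabla_2$.

\begin{Def}\label{Def_branch}
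A triple $(\bx,\bl,t)\in X^n\times\RR_{++}^n\times\Theta$ is a \emph{regular solution} if \eqref{eq} holds, the matrix $H:=\sum_i\lambda_i\partial_2\psi(x_i,t)$ is invertible, and the vectors $\psi(x_i,t)$ span $\RR^d$. It is a \emph{regular minimum} if, in addition, $\psi=\nabla_2\rho$ and $H$ is positive definite. A \emph{(minimizing) branch} for $\bx$ is an analytic map $\vartheta:U\to\Theta$ on a nonempty connected open set $U\subseteq\RR_{++}^n$ such that $(\bx,\bl,\vartheta(\bl))$ is a regular solution (minimum) for all $\bl\in U$.
\end{Def}

By the implicit function theorem, every regular solution lies on a branch. Every branch is a submersion, and
\begin{equation}\label{kernel}
 \ker d\vartheta(\bl)=\Big\{\nu:\sum_{i=1}^n\nu_i\psi(x_i,\vartheta(\bl))=0\Big\}.
\end{equation}

\begin{Def}\label{Def_expl}
The \emph{$k$-explicit} germs at $a\in\CC^n$ form the smallest class of holomorphic germs which contains the constants and the coordinates and which, together with $f_1,\dots,f_l,g_1,\dots,g_l$, contains
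\begin{enumerate}[(a)]
\item $G_1(f_1,\dots,f_l)/G_2(f_1,\dots,f_l)$, if $G_1,G_2$ are entire and the denominator is nonzero at $a$;
\item every germ $f$ with $df=f_1\,dg_1+\dots+f_l\,dg_l$;
\item every germ $f$ with $f^l+f_1f^{l-1}+\dots+f_l=0$, if $l\leq k$ and the discriminant is nonzero at $a$.
\end{enumerate}
An analytic map $\vartheta$ from an open set $U\subseteq\RR^n$ to $\RR^d$ has a \emph{$k$-closed form} if $\vartheta=h\circ u$ on some nonempty open subset of $U$, where the components of $u=(u_1,\dots,u_d)$ are real-valued with $k$-explicit germs, and the \emph{link function} $h$ is arbitrary.
\end{Def}

The usual meaning of a closed form is covered by $k=4$. This class contains all elementary functions and radicals, as well as the gamma, digamma and error functions. Larger values of $k$ also admit, for example, eigenvalues of $k\times k$ matrices. Limits and definite integrals with parameters are not admitted, since they would represent every simple root.

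Suppose that $\vartheta=h\circ u$ is a submersion. On an open set where $u$ has constant rank, $\vartheta$ is constant along the fibres of $u$, so $\ker du\subseteq\ker d\vartheta$. Comparing dimensions, we get
\begin{equation}\label{ker}
 \rank du=d\qquad\text{and}\qquad\ker du=\ker d\vartheta
\end{equation}
on this set, and hence on a complex neighbourhood of it. This is the only property of $u$ that we will use besides its explicitness.

\begin{Def}\label{Def_prop}
We say that $\psi$ has the \emph{property $[E_k]$} if every finite subset of $X$ is contained in a sample which has a branch with a $k$-closed form. If $\psi=\nabla_2\rho$ and these branches can be chosen to be minimizing, then $\psi$ has the \emph{property $[M_k]$}.
\end{Def}

\begin{Rem}
These requirements are weak. The formula may depend on the observations in an arbitrary way, and it has to describe only one solution on a small set of weights. In particular, case distinctions are allowed.

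They also cover the customary unweighted formulae. Suppose that an estimator is obtained, for all $n$, from arbitrary functions of the observations by the operations (a)--(c) and by sample averages (possibly nested or multiple), followed by a continuous link function. Evaluate it on samples in which $x_1,\dots,x_l$ have relative frequencies $\lambda_i/\sum_j\lambda_j$. The functions of the observations become constants and the averages become weighted sums. If the estimator agrees with a branch for the rational weights in an open set, then, by continuity, this branch has a $k$-closed form.
\proofend
\end{Rem}

\section{Historical notes about closed forms of estimators}\label{Sec_hist}

Starting with Gauss, many authors have characterized the models whose MLE is a prescribed statistic, such as the sample mean; see Duerinckx et al.\ \cite{DLS}. The Darmois--Koopman--Pitman theorem (see Koopman \cite{Koo}) derives the exponential form from the existence of a sufficient statistic of fixed dimension, and location parameters in exponential families were described by Ferguson \cite{Fer62}. In Corollary \ref{CorB}, the formula is not prescribed and sufficiency is a conclusion.

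Non-existence of formulae has been studied mainly for algebraic equations. Ho\c{s}ten et al.\ \cite{HKS} and Huh and Sturmfels \cite{HS} investigated the number of complex solutions of algebraic likelihood equations. For their Galois groups, see \cite{HS} and Duff \cite{Duf}. Esterov \cite{Est} proved that a general reduced irreducible system of sparse polynomial equations is solvable by radicals exactly when it has at most four solutions. For the Cauchy location and scale, Ferguson \cite{Fer78} found formulae for $n=3,4$. Okamura and Otobe \cite{OO} showed that there is no algebraic one for $n=5,6,7$, and conjectured the same for all $n\geq5$. Am\'endola et al.\ \cite{ADS} showed that MLEs of Gaussian mixtures can be transcendental numbers. For recent explicit substitutes of implicit estimators, see Teplitsky and Zimmerman \cite{TZ}.

Definition \ref{Def_expl} and the use of monodromy against transcendental formulae come from the topological Galois theory of Khovanskii \cite{Kho}. Section \ref{Sec_tow} is a self-contained variant of a part of that theory. Zelenko \cite{Zel} applied it to inverses of generic entire functions of finite order. The hyperplane sections of an algebraic curve have full symmetric monodromy (see Harris \cite{Har}), and this gives Theorem \ref{ThmA} when the curve is known to be algebraic. The main point of our proof is that neither algebraicity nor any continuation of $\psi$ is assumed. Section \ref{Sec_multi} uses two classical tools: Cartan's prolongation property of fundamental forms (see Griffiths and Harris \cite{GH}) and the unfolding of a critical point of corank one (see Arnold et al.\ \cite{AGV}). We are not aware of an earlier result deriving the exponential form from the mere existence of a closed form.

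\section{Explicit functions and towers of coverings}\label{Sec_tow}

A map between connected complex manifolds is called a \emph{step} if it is the inclusion of the complement of a proper closed analytic subset, or a Galois covering whose group is abelian or isomorphic to a subgroup of $S_k$. A finite composition of steps is called a \emph{tower}. We will often use that removing a proper analytic subset does not disconnect a complex manifold, and that the inclusion is surjective on fundamental groups.

\begin{Lem}\label{Lem_tow}
Let $\pi:M\to\Lambda$ be a tower.
\begin{enumerate}[(i)]
\item The map $\pi$ is a local biholomorphism with dense image. If $\dim\Lambda=1$, then $\Lambda\setminus\pi(M)$ is countable.
\item If $\Lambda'$ is connected and $\Lambda'\to\Lambda$ is holomorphic, then every component of the fibre product $\Lambda'\times_\Lambda M$ is a tower over $\Lambda'$.
\item If $Y\to\Lambda$ is a connected Galois covering with group $S_{k+1}$, then every component of $Y\times_\Lambda M$ is invariant under $A_{k+1}$.
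\end{enumerate}
Furthermore, given finitely many $k$-explicit germs at $a\in\CC^n$, there are a tower $M\to\CC^n$ and a point over $a$ at which their pullbacks are germs of holomorphic functions on $M$.
\end{Lem}

\begin{proof}
Part (i) is clear, since coverings are surjective and proper analytic subsets of a Riemann surface are countable. It suffices to prove (ii) for one step. The preimage in $\Lambda'$ of an analytic set is either $\Lambda'$, in which case the fibre product is empty, or a proper analytic subset. A component of the pullback of a Galois covering is a Galois covering, whose group is a subgroup of the original one.

For (iii), we follow the image in $S_{k+1}$ of the fundamental group along the tower, and show that it always contains $A_{k+1}$. A step of the first kind does not change the image $G$. A covering with group $D$ replaces $G$ by a normal subgroup $G'$ such that $G/G'$ is a quotient of $D$. Since $k+1\geq5$, either $G'\supseteq A_{k+1}$ or $G'$ is trivial. The latter is impossible, because $G$ is nonabelian and has more than $k!$ elements.

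The last assertion follows by induction on the number of operations. For (a), remove the zeros of the denominator. For (b), the form $\sum f_i\,dg_i$ is closed by the identity theorem, and it has a primitive on the abelian covering defined by the kernel of its period homomorphism. For (c), remove the zeros of the discriminant and take a component of the covering by ordered $l$-tuples of roots.
\end{proof}

\begin{Pro}\label{Pro_obs}
Let $I$ be a connected complex manifold, $\sigma:I\to\CC^n$ a local biholomorphism, and $\kappa$ a holomorphic map from $I$ to the Grassmannian of subspaces of $\CC^n$ of codimension $d$. Assume that $\kappa=(\ker du)\circ\sigma$ near some point, where $u=(u_1,\dots,u_d)$ is $k$-explicit. Let $Y$ be a connected complex manifold with a free holomorphic action of $S_{k+1}$, and let $j:Y\to I$ be a local biholomorphism such that $\sigma\circ j$ is invariant. Then $\kappa\circ j$ is invariant under $A_{k+1}$.
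\end{Pro}

\begin{proof}
Extend $u$ to a tower $M\to\CC^n$ and remove the set where $\rank du<d$. By the identity theorem, $\kappa(z)=\ker du(w)$ for all $(z,w)$ in a component $Z$ of $I\times_{\CC^n}M$. Since $Z$ is a tower over $I$, for a dense set of points $y\in Y$ there exists $w$ with $(j(y),w)\in Z$. Fix such a pair $(y,w)$.

The component of $(Y/S_{k+1})\times_{\CC^n}M$ containing $([y],w)$ is a tower over $Y/S_{k+1}$. By part (iii) of Lemma \ref{Lem_tow}, for $\alpha\in A_{k+1}$ the points $(y,w)$ and $(\alpha y,w)$ lie in the same component of $Y\times_{\CC^n}M$. Hence $(j(\alpha y),w)\in Z$, and
\[
 \kappa(j(\alpha y))=\ker du(w)=\kappa(j(y)).
\]
The assertion follows by continuity.
\end{proof}

\section{Closed forms of one-dimensional $\psi$-estimators}\label{Sec_one}

Let $d=1$ and suppose that a regular solution exists, so that $\rank(\psi)\geq2$. If $V_\psi$ has a finite basis $g_1,\dots,g_N$, consider the Zariski closure in $\PP^{N-1}$ of the points $[g_1(t):\dots:g_N(t)]$, where $t\in\Theta$ is not a common zero. It is irreducible. If it is a curve, then we denote its degree by $\deg(\psi)$. In all other cases, including $\rank(\psi)=\infty$, we put $\deg(\psi):=\infty$. An irreducible curve spanning $\PP^{N-1}$ has degree at least $N-1$, hence
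\begin{equation}\label{rankdeg}
 \rank(\psi)\leq\deg(\psi)+1.
\end{equation}

\begin{Thm}\label{ThmA}
Let $d=1$ and assume that a regular solution exists. Then the following assertions are equivalent:
\begin{enumerate}[(i)]
\item $\psi$ has the property $[E_k]$.
\item Every branch for every sample has a $k$-closed form.
\item $\deg(\psi)\leq k$.
\end{enumerate}
In this case, near a dense set of weights, every branch is of the form $f^{-1}\circ u$, where $f$ is a quotient of two elements of $V_\psi$, and $u$ is a root of a polynomial of degree at most $\deg(\psi)$ whose coefficients are rational functions of the weights.
\end{Thm}

\begin{proof}
For a sample $\bx$ having a branch, let $g=(g_1,\dots,g_N)$ denote a basis of the span of the functions $\psi(x_i,\cdot)$. Then $N\geq2$ and $\sum_i\lambda_i\psi(x_i,\cdot)=s(\bl)\cdot g$ with a surjective linear map $s$. Locally the branch is $\tau\circ s$, where $\tau(s)$ is a simple zero of $s\cdot g$.

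(iii)$\Rightarrow$(ii). The closure of $[g]$ is a linear projection of the curve of $\psi$, so it is a curve of degree $D\leq\deg(\psi)$. A generic hyperplane $s^\perp$ meets it in $D$ points, and the elementary symmetric functions of the values of $f:=g_2/g_1$ at these points are rational in $s$. Hence $f\circ\tau$ is algebraic of degree at most $D$ over $\CC(s)$. Its minimal polynomial is separable, so $f\circ\tau$ is $k$-explicit at generic points. Since $f$ is not constant, it is locally invertible outside a discrete set. This proves (ii) and the last assertion.

(ii)$\Rightarrow$(i). A regular solution persists if further observations are added with small weights.

(i)$\Rightarrow$(iii). We prove that, if $\bx$ has a branch with a $k$-closed form, then $[g]$ lies on an algebraic curve of degree at most $k$. This suffices. Indeed, then $N\leq k+1$ for all these samples by \eqref{rankdeg}, so $\rank(\psi)\leq k+1$, and we can choose $\bx$ so that $g$ is a basis of $V_\psi$.

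The case $N=2$ is trivial, so let $N\geq3$. Choose weights at which \eqref{ker} holds and $[g]$ is an immersion at the value of the branch. Composing $u$ with an affine right inverse of $s$ and using \eqref{kernel}, we obtain a $k$-explicit germ on $\CC^N$, again denoted by $u$, such that
\begin{equation}\label{gauss}
 \ker du(s)=g(\tau(s))^\perp.
\end{equation}

\emph{Step 1: the maximal continuation of the curve.}
The germs of smooth holomorphic curves in $\PP^{N-1}$ form a Hausdorff one-dimensional complex manifold. Let $C$ be its component containing the germ of $[g]$, and let $\iota:C\to\PP^{N-1}$ assign to each germ its base point. Locally we write $\iota=[g]$, where $g$ and $g'$ are linearly independent. No open piece of $C$ is mapped into a hyperplane, so $g,g',g''$ are linearly independent outside a discrete set. By a zero of $s\in\CC^N$ we mean a zero of $s\cdot g$ on $C$.

Let $I_l$ be the set of tuples $(s,z_1,\dots,z_l)$ such that each $z_i$ is a simple zero of $s$. The projection $I_l\to\CC^N$ is a local biholomorphism. Let $I_l^*$ be the open subset on which the points $\iota(z_i)$ are pairwise distinct. If some $s$ has $l$ distinct simple zeros, then $I_l^*\ne\emptyset$, since each zero is locally a submersion as a function of $s$, and distinct points of $C$ are distinct germs. The manifolds $I_1$ and $I_2^*$ are connected, being complements of proper analytic subsets in vector bundles over connected manifolds.

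We will use the following lifting property.
\begin{quote}
(L) Let $\pi:W\to B$ be a tower over a connected open set $B\subseteq\CC^N$, let $(\pi,p_1,\dots,p_l):W\to I_l$ be holomorphic, and let $S\subseteq I_l$ be a connected open set lying over $B$. If the image of $W$ meets $S$, then it contains a dense open subset of $S$.
\end{quote}
Indeed, take the component of $S\times_BW$ through a point at which its two natural maps to $I_l$ agree. They agree on the whole component by the uniqueness of lifts, and the component is a tower over $S$.

Extend $u$ to a tower $\pi:M\to\CC^N$ and remove the zeros of $du$. By \eqref{gauss} and the identity theorem, the map $[\nabla u]:M\to\PP^{N-1}$ has rank at most one, and $\pi\cdot\nabla u=0$. Remove the set where the rank is zero. By the constant rank theorem, $[\nabla u]=\iota\circ p$ with a holomorphic map $p:M\to C$. After removing one more proper analytic subset, $p(w)$ is always a simple zero of $\pi(w)$. By (L), the image of $(\pi,p)$ is open and dense in $I_1$.

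Now let $Y$ be a component of $I_l^*$. It contains a point such that each $(s,z_i)$ is the image of some $w_i\in M$. Take the component of $M\times_{\CC^N}\dots\times_{\CC^N}M$ through $(w_1,\dots,w_l)$, and remove the set where two of the corresponding points of $\PP^{N-1}$ coincide. We obtain a tower $\pi:W\to\CC^N$ and a holomorphic map
\begin{equation}\label{W}
 (\pi,p_1,\dots,p_l):W\to Y.
\end{equation}
In the next two steps we show that $Y$ is invariant under the exchange of $z_1$ and $z_2$.

\emph{Step 2: bringing two zeros together.}
Choose a point of $C$ at which $g,g',g''$ are independent, and a vector $s^*$ having a zero of order exactly two there. There are a coordinate disc $\Delta$ around this point, on which $\iota$ is injective, and a ball $B$ around $s^*$, such that every $s\in B$ has exactly two zeros $\zeta_1,\zeta_2$ in $\Delta$ (with multiplicity) and none on $\partial\Delta$. Put $\delta:=(\zeta_1-\zeta_2)^2$ and $T:=\{s\in B:\delta(s)=0\}$. Write $s\cdot g(z)=e(s,z)(z-\zeta_1)(z-\zeta_2)$ with $e\ne0$. At a point $s\in T$ with double zero $\zeta$, differentiation gives
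\[
 d\delta=-\frac{4}{e(s,\zeta)}\,g(\zeta)\cdot ds.
\]
Thus $T$ is a smooth hypersurface with tangent hyperplane $g(\zeta)^\perp$. The vectors with a prescribed double zero form a subspace of codimension two. Hence $\zeta$ is nowhere locally constant on $T$, and $T$ contains no open piece of a hyperplane.

Call $(B',W')$ \emph{admissible} if $B'\subseteq B$ is a ball centred on $T$ and $W'$ is a component of $\pi^{-1}(B')$ on which $p_1,p_2\in\Delta$. Then $W'$ is a tower over $B'$, and $p_i\notin\overline\Delta$ on $W'$ for $i\geq3$. By (L) with $S=I_2^*$, there exists $w$ with $\pi(w)\in B$ and $p_1(w),p_2(w)\in\Delta$. Since zeros cannot cross $\partial\Delta$ over $B$, an admissible pair exists.

\emph{Step 3: keeping the other zeros regular.}
Let $(B',W')$ be admissible and $i\geq3$. We claim that there is an admissible pair $(B'',W'')$ with $B''\subseteq B'$ and $W''\subseteq W'$ such that $p_i=q_i\circ\pi$ on $W''$, where $q_i:B''\to C$ is a holomorphic simple zero.

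Choose $w_n\in W'$ such that $\pi(w_n)$ tends to the centre of $B'$. Along a subsequence, the hyperplanes $g(p_i(w_n))^\perp$ tend to a hyperplane through the centre. On this hyperplane, $\delta$ has a zero but does not vanish identically. By Hurwitz's theorem, every nearby hyperplane meets $T\cap B'$. Hence there are $w\in W'$ and a disc $D\subseteq C\setminus\Delta$ around $p_i(w)$ such that $g(z)^\perp$ meets $T\cap B'$ for all $z\in D$.

We show that some $s\in T\cap B'$ has a simple zero in $D$. Otherwise, for each $z\in D$, the nonempty set $g(z)^\perp\cap T\cap B'$, whose dimension is at least $N-2$, lies in the $(N-2)$-dimensional subspace $K_z:=g(z)^\perp\cap g'(z)^\perp$. Therefore $K_z\cap B'\subseteq T$. Consider the manifold $\{(s,z):z\in D,\ s\in K_z\cap B'\}$ of dimension $N-1$. Along it,
\[
 g(z)\cdot ds=0,\qquad g'(z)\cdot ds+(s\cdot g''(z))\,dz=0.
\]
At a generic point, $s\cdot g''(z)\ne0$. There the projection to $T$ is a local biholomorphism, and the tangent hyperplane of $T$ is $g(z)^\perp$. By Step 2, an open subset of $D$ is then mapped by $\iota$ into $\iota(\Delta)$. Since the points of $C$ are germs, this contradicts $D\cap\Delta=\emptyset$.

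Consequently, there are a ball $B''\subseteq B'$ centred on $T$ and a holomorphic simple zero $q_i:B''\to D$. Its graph is open in $S:=I_1\cap(B'\times D)$. The set $S$ is connected, since it is obtained by removing a proper analytic subset from a manifold fibred over $D$ with the nonempty convex fibres $g(z)^\perp\cap B'$. It contains $(\pi(w),p_i(w))$. By (L), the graph of $q_i$ contains $(\pi(w''),p_i(w''))$ for some $w''\in W'$. The claim holds for the component $W''$ of $\pi^{-1}(B'')$ through $w''$.

Apply the claim successively for $i=3,\dots,l$, and denote the last ball by $B''$. The points
\[
 (s,\zeta_1,\zeta_2,q_3(s),\dots,q_l(s)),\qquad s\in B''\setminus T,
\]
with both orderings of $\zeta_1,\zeta_2$, form a connected double covering of $B''\setminus T$, because $\delta$ vanishes to order one on $T$. Its part in $I_l^*$ is still connected, meets $Y$ by \eqref{W}, and is invariant under the exchange of $z_1$ and $z_2$. Hence $Y$ is invariant under this exchange.

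The same argument applies to every pair of indices, so $S_l$ acts on $Y$, and the action is free. If $l=k+1$, this contradicts Proposition \ref{Pro_obs} with $I:=I_1$, $\kappa(s,z):=g(z)^\perp$ and $j(s,z_1,\dots,z_l):=(s,z_1)$. Thus the largest number $\nu$ of simple zeros of a vector is at most $k$.

\emph{Step 4: algebraicity.}
Take the tower \eqref{W} for $l=\nu$. Every vector in $\pi(W)$ has exactly $\nu$ simple zeros. Fix $s_0\in\pi(W)$, and choose $s_1$ which vanishes at none of its simple zeros. Surround these zeros by disjoint closed discs on which $s_1$ does not vanish, so that every $s$ in a neighbourhood $U$ of $s_0$ has exactly one zero in each disc, and this zero is simple. No $s\in U$ has any further zero $z$. Indeed, adding to $s$ a suitable small multiple of a vector with a simple zero at $z$ would produce $\nu+1$ simple zeros.

For $v\in\CC^N$, consider on $C$ the meromorphic functions
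\[
 \varphi:=\frac{v\cdot g}{s_0\cdot g},\qquad y:=\frac{s_1\cdot g}{s_0\cdot g}.
\]
Since $s_0-\varepsilon v\in U$ for all small $\varepsilon\in\CC$, the function $\varphi$ is bounded outside the discs. On the discs, $\varphi/y$ is bounded. Hence $|\varphi|\leq c(1+|y|)$ for some constant $c$.

By Lemma \ref{Lem_tow}, applied to the line $\varepsilon\mapsto s_0-\varepsilon s_1$, for all $\eta\in\CC$ outside a closed countable set the equation $y(z)=\eta$ has exactly $\nu$ simple solutions. The elementary symmetric functions of the values of $\varphi$ at these solutions are holomorphic in $\eta$ and are $O(1+|\eta|^\nu)$. Closed countable sets are removable for locally bounded holomorphic functions, so these symmetric functions are polynomials. Therefore $\varphi$ is algebraic over $\CC(y)$.

Since $v$ was arbitrary, the Zariski closure of $\iota(C)$ is an irreducible algebraic curve. Its smooth part is connected, so it is contained in $C$. A generic hyperplane meets the curve transversally at smooth points, and their number is the degree. Hence the degree is at most $\nu\leq k$.
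\end{proof}

\begin{Rem}
(i). Degree one means that $\psi(x,t)=a_1(x)g_1(t)+a_2(x)g_2(t)$. Where $a_2$ and $g_1$ do not vanish, this is $g_1(t)p(x)(F(x)-f(t))$ with $p=-a_2$, $F=-a_1/a_2$ and $f=g_2/g_1$, which leads to \eqref{Baj}.

(ii). Higher degrees occur in classical models. The score of the normal family with mean $t>0$ and variance $t^2$ is proportional to $x^2-xt-t^2$ and has degree two. The score for the correlation of a standardized bivariate normal distribution is proportional to $t(1-t^2)+(1+t^2)x_1x_2-t(x_1^2+x_2^2)$ and has degree three.
\proofend
\end{Rem}

\section{Closed forms of multidimensional M-estimators}\label{Sec_multi}

Let $V$ be a finite-dimensional space of real analytic functions on $\Theta$, and let $V_l(t)$ consist of the elements that vanish at $t$ to order at least $l$. We call $t$ \emph{generic} if it minimizes $\dim V_l(\cdot)$ for every $l$. The minimum is zero for large $l$, so the generic points form an open dense set. The \emph{leading form} of a nonzero function at $t$ is the first nonzero homogeneous term of its Taylor series.

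The following lemma is Cartan's prolongation property. We include its short proof.

\begin{Lem}\label{Lem_Car}
Let $t_0$ be generic, and let $P$ be the leading form at $t_0$ of an element of $V$. Then every nonzero directional derivative of $P$ is also the leading form at $t_0$ of an element of $V$.
\end{Lem}

\begin{proof}
Let $P$ have degree $l\geq1$. Since $\dim V_l(t)$ is constant near $t_0$, there is an analytic family $f_t\in V_l(t)$ such that $f_{t_0}$ has the leading form $P$. Differentiate the identities $(\partial^\alpha f_t)(t)=0$, $|\alpha|<l$, in a direction $v$. If $\dot f\in V$ is the derivative of the family, then $\partial^\alpha\dot f(t_0)=-\partial^\alpha\partial_vf_{t_0}(t_0)$ for $|\alpha|<l$. Hence the Taylor polynomial of $-\dot f$ of order $l-1$ is $\partial_vP$.
\end{proof}

Put $r:=k+1$ and $m:=k+2$, and let $Jf$ denote the vector of the partial derivatives of $f$ at $t_0$ of orders $1,\dots,m$. The next lemma turns a nondegenerate minimum into a point where $r$ critical points collide and can be permuted arbitrarily.

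\begin{Lem}\label{Lem_key}
Let $t_0$ be generic and $V_m(t_0)\ne\{0\}$. Let $f_0$ be real analytic, with zero gradient and positive definite Hessian at $t_0$. Then there exists $f_*\in f_0+V$, with zero gradient and positive semidefinite Hessian at $t_0$, which has the following property.

Let $F(s,t)$ be holomorphic near $(s^*,t_0)\in\CC^n\times\CC^d$. Assume that $JF(s^*,\cdot)=Jf_*$, that the range of the derivative of $s\mapsto JF(s,\cdot)$ at $s^*$ contains $JV$, and that $\partial_s\nabla_2F(s^*,t_0)$ has rank $d$. Let $I$ be the set of points $(s,t)$ in a small neighbourhood of $(s^*,t_0)$ such that $t$ is a nondegenerate critical point of $F(s,\cdot)$, and put $\sigma(s,t):=s$ and $\kappa(s,t):=\ker\partial_s\nabla_2F(s,t)$. Then there are a connected manifold $Y$ with a free holomorphic action of $S_r$ and a local biholomorphism $j:Y\to I$ such that $\sigma\circ j$ is invariant, $\kappa\circ j$ is not invariant under $A_r$, and $j(Y)$ contains all points of $I$ sufficiently close to $(s^*,t_0)$.
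\end{Lem}

\begin{proof}
Choose affine coordinates $y=(y_1,y')$ centred at $t_0$ in which the quadratic part of $f_0$ is $|y|^2$. By Lemma \ref{Lem_Car}, some element of $V$ has a leading form $P$ of degree exactly $m$. After a rotation and a rescaling of $P$, we have $P(1,0)=1=\max_{|y|=1}|P(y)|$. Since $P(1,y')\leq(1+|y'|^2)^{m/2}$, it follows that
\[
 P(y)=y_1^m+y_1^{m-2}Q(y')+O(|y'|^3),\qquad Q(y')\leq\frac m2|y'|^2,
\]
where $Q$ is a quadratic form. By Lemma \ref{Lem_Car}, for $l=1,\dots,m$ there exists $g_l\in V$ with the leading form $P_l:=\frac{l!}{m!}(\partial/\partial y_1)^{m-l}P$. We have
\[
 P_l(y_1,0)=y_1^l,\qquad P_2(y)=y_1^2+\frac{2Q(y')}{m(m-1)}.
\]
Hence the quadratic part of $f_0-g_2$ does not depend on $y_1$, and it is at least $\frac{m-2}{m-1}|y'|^2$.

Let $f:=f_0-g_2+\sum_{l=3}^mc_lg_l$ with real coefficients $c_l$. The equation $\partial f/\partial y'=0$ has a unique solution $y'=\eta(y_1)$ near the origin, and $\eta(y_1)=O(y_1^2)$. For $\varphi(y_1):=f(y_1,\eta(y_1))$, the coefficients of $y_1$ and $y_1^2$ vanish, and
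\begin{equation}\label{var}
 \frac{\partial\varphi}{\partial c_l}=g_l(y_1,\eta(y_1))=y_1^l+O(y_1^{l+1}).
\end{equation}
Thus the coefficient of $y_1^l$ in $\varphi$ is $c_l$ plus a function of $c_3,\dots,c_{l-1}$. Choose the $c_l$ successively so that $\varphi=\varphi(0)+y_1^m+O(y_1^{m+1})$, and let $f_*$ be the resulting function. By the computation in \eqref{var}, adding terms of order greater than $m$ to $f_*$ does not affect this expansion.

Now let $F$ be as in the statement. Solve $\partial F/\partial y'=0$ as $y'=\eta(s,y_1)$, and put $\varphi(s,y_1):=F(s,y_1,\eta(s,y_1))$ and $\varphi':=\partial\varphi/\partial y_1$. The nondegenerate critical points of $F(s,\cdot)$ near $t_0$ correspond to the simple zeros of $\varphi'(s,\cdot)$. By the Weierstrass preparation theorem,
\[
 \varphi'(s,y_1)=e(s,y_1)\big(y_1^r+b_{r-1}(s)y_1^{r-1}+\dots+b_0(s)\big),
\]
where $e\ne0$ and $b(s^*)=0$. For $l=1,\dots,r$, choose a direction $v_l\in\CC^n$ in which the derivative of $JF$ at $s^*$ is $Jg_l$. As in \eqref{var},
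\[
 \partial_{v_l}\varphi'(s^*,y_1)=l\,y_1^{l-1}+O(y_1^l).
\]
Modulo $y_1^r$, the left hand side equals $e(s^*,y_1)\sum_i\partial_{v_l}b_i(s^*)y_1^i$. So the matrix $(\partial_{v_l}b_i(s^*))$ is triangular and invertible, and $b$ can be completed to local coordinates $(b,\widetilde b)$ centred at $s^*$.

For a small $\varepsilon>0$, let $Y$ consist of the tuples $(\zeta_1,\dots,\zeta_r,\widetilde b)$ such that $|\widetilde b|<\varepsilon$, $|\zeta_i|<\varepsilon$ and the $\zeta_i$ are distinct. It is connected, and $S_r$ acts freely on it. Such a tuple determines $s$, if $b$ is taken to be the coefficient vector of $\prod_i(y_1-\zeta_i)$. Let $j$ map the tuple to $(s,(\zeta_1,\eta(s,\zeta_1)))$. All the assertions are now clear, except the one on $\kappa$.

Put $L(s,y_1):=\partial_s\nabla_2F(s,(y_1,\eta(s,y_1)))$, which is a surjective linear map $\CC^n\to\CC^d$. By the form of $P_2$,
\[
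 L(s^*,y_1)v_2=(2y_1,0,\dots,0)+O(y_1^2).
\]
Thus $v_2\in\ker L(s^*,0)$, while the derivative of $L(s^*,y_1)v_2$ at $0$ is nonzero. This means that $y_1\mapsto\ker L(s^*,y_1)$ is an immersion at $0$. Hence, if $\varepsilon$ is small, $y_1\mapsto\ker L(s,y_1)$ is injective on $|y_1|<\varepsilon$ for all the values of $s$ in question. So $\kappa\circ j$ is changed by every permutation that moves $\zeta_1$.
\end{proof}

\begin{Thm}\label{ThmB}
Let $d\in\NN$ and assume that $\psi=\nabla_2\rho$ has the property $[M_k]$. Then
\begin{equation}\label{bound}
 \rank(\psi)\leq\binom{d+k+1}{d}-1.
\end{equation}
Moreover, for every $t_0$ outside a proper analytic subset of $\Theta$, there are analytic functions $\eta_\alpha:\Theta\to\RR$ such that
\begin{equation}\label{expo}
 \rho(x,t)=\rho(x,t_0)+\sum_{1\leq|\alpha|\leq k+1}\partial_2^\alpha\rho(x,t_0)\,\eta_\alpha(t),\qquad x\in X,\ t\in\Theta.
\end{equation}
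\end{Thm}

\begin{proof}
Let $\vartheta$ be a minimizing branch for $\bx\in X^n$ with a $k$-closed form, and let $V$ be spanned by $1$ and the functions $\rho(x_i,\cdot)$. Since $\vartheta$ is an open map, we can choose $\bl^0$ so that \eqref{ker} holds near $\bl^0$ and $t_0:=\vartheta(\bl^0)$ is generic for $V$. Put $F(\bl,t):=\sum_i\lambda_i\rho(x_i,t)$.

Let $B$ be a small complex ball around $t_0$, and let $I$ be the set of points $(\bl,t)\in\CC^n\times B$ such that $t$ is a nondegenerate critical point of $F(\bl,\cdot)$. The vectors $\psi(x_i,t)$ span $\CC^d$ for $t\in B$, so $I$ is the complement of a proper analytic subset in a vector bundle over $B$. In particular, it is connected. By \eqref{kernel} and \eqref{ker}, Proposition \ref{Pro_obs} applies to $I$ with $\kappa:=\ker\partial_{\bl}\nabla_2F$. If $V_{k+2}(t_0)$ were nonzero, then Lemma \ref{Lem_key} with $f_0:=F(\bl^0,\cdot)$ would contradict that proposition.

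Thus an element of $V$ is determined by its Taylor polynomial of order $k+1$ at $t_0$, and $\dim V\leq\binom{d+k+1}{d}$. As $\bx$ may contain any given finite subset of $X$, we obtain \eqref{bound}, and we can choose $\bx$ so that $V$ contains every $\rho(x,\cdot)$. For $t_0$ outside a proper analytic subset, the linear map $f\mapsto(\partial^\alpha f(t_0))_{1\leq|\alpha|\leq k+1}$ is injective on $\{f\in V:f(t_0)=0\}$. Applying a left inverse of it to the derivatives of $\rho(x,\cdot)-\rho(x,t_0)$, we get \eqref{expo}.
\end{proof}

For $k=4$, formula \eqref{expo} and the factorization criterion give the following result.

\begin{Cor}\label{CorB}
Let $p(\cdot,t)$, $t\in\Theta\subseteq\RR^d$, be positive densities that are real analytic in $t$. Assume that the MLE has a closed form, in the sense that $-\nabla_2\ln p$ has the property $[M_4]$. Then the model is a possibly curved exponential family of order less than $\binom{d+5}{5}$. For almost every $t_0\in\Theta$ and every sample size, the partial derivatives of orders $1,\dots,5$ of the log-likelihood at $t_0$ form a sufficient statistic.
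\end{Cor}

\begin{Rem}
(i). The order $k+1$ in \eqref{expo} cannot be lowered for any $d$, and \eqref{bound} is sharp for $d=1$. To see this, take $X=\RR^{k+d}$, $\Theta=\RR^d$ and
\[
 \rho(x,t)=\sum_{l=1}^{k+1}x_lt_1^l+\sum_{i=2}^d(t_i-x_{k+i})^2.
\]
The estimator is found by solving one equation of degree $k$. The span of $1$ and the losses contains $(t_1-c)^{k+1}$ for every $c\in\RR$.

(ii). For $d\geq2$, the property $[M_k]$ cannot be replaced by $[E_k]$. The gradient of $\rho(x,t)=t_2(x-t_1)+\ee^{xt_1}$, $x\in\RR$, has infinite rank. Nevertheless, if $\sum_i\lambda_i=1$, then the unique solution of \eqref{eq}, which is a saddle point, is given by $t_1=\sum_i\lambda_ix_i$ and $t_2=\sum_i\lambda_ix_i\ee^{x_it_1}$.

(iii). Analyticity cannot simply be omitted. Empirical expectiles are piecewise rational in the weights, and their function $\psi$ has infinite rank.

(iv). Finite rank is not sufficient for a closed form, see Example \ref{Ex_curved}. For $d\geq2$, we do not give a necessary and sufficient condition.
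\proofend
\end{Rem}

\section{Closed forms for a fixed sample size}\label{Sec_fixed}

In this section the estimator is unweighted and is regarded as a function of the observations. The formula is allowed to be different for each $n$.

\begin{Thm}\label{ThmC}
Let $X\subseteq\RR^p$ be open and connected, and let $\rho$ be real analytic on $X\times\Theta$. Assume that $\psi=\nabla_2\rho$ extends meromorphically to $\CC^p\times\Theta'$, where $\Theta'\subseteq\CC^d$ is a connected open neighbourhood of $\Theta$, and that $\rank(\psi)>\binom{d+k+1}{d}$. Let $(\bx,\bl,t)$ be a regular minimum with $\sum_i\lambda_i=1$. Let $\bx^{(n)}\in X^n$ consist of the points $x_i$, with relative frequencies tending to $\lambda_i$. Then, for all sufficiently large $n$, the analytic solution $\vartheta_n(\bz)$ close to $t$ of
\[
 \sum_{i=1}^n\psi(z_i,\vartheta_n(\bz))=0,
\]
defined on a connected neighbourhood of $\bx^{(n)}$ in $X^n$, has no $k$-closed form.
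\end{Thm}

\begin{proof}
Let $I_n$ be the manifold of points $(\bz,t')\in(\CC^p)^n\times\Theta'$ such that $\psi$ is holomorphic at each $(z_i,t')$, and $t'$ is a nondegenerate zero of $\sum_i\psi(z_i,\cdot)$. Let $I_n^0$ be its component containing the graph of $\vartheta_n$. We say that a sequence $\bz^{(n)}$ \emph{approximates} a finitely supported probability measure if its coordinates can be divided into groups, one for each atom, so that the coordinates in a group tend uniformly to the atom, and the relative size of the group tends to its mass.

\emph{Step 1: following a path of measures.}
Let $\mu_\tau$, $\tau\in[0,1]$, be a continuous path of probability measures on a finite subset of $K$, where $K\subseteq\CC^p$ is a connected finite union of arcs. Let $t(\tau)$ be a continuous path of nondegenerate zeros of $\int\psi(z,\cdot)\,d\mu_\tau(z)$, and let $\psi$ be holomorphic near $K\times t([0,1])$. Suppose that $\bz^{(n)}$ and $\widetilde\bz^{(n)}$ approximate $\mu_0$ and $\mu_1$. Then, for large $n$, the sample $\bz^{(n)}$ with its zero near $t(0)$ is connected in $I_n$ to a permutation of $\widetilde\bz^{(n)}$ with its zero near $t(1)$.

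Indeed, first move the coordinates to their atoms. Then follow the rounded masses $n\mu_\tau$ by transporting one coordinate at a time along $K$. Finally, move the coordinates to those of $\widetilde\bz^{(n)}$. During this motion, $\frac1n\sum_i\psi(z_i,\cdot)$ differs from $\int\psi\,d\mu_\tau$ by $o(1)$, uniformly on a fixed neighbourhood of $t([0,1])$, while $\tau$ runs continuously from $0$ to $1$. By compactness and the inverse function theorem, it has exactly one zero in a ball of a fixed small radius around $t(\tau)$. This zero is nondegenerate and moves continuously.

\emph{Step 2: the attainable derivatives.}
By the assumption on the rank, there is a finite-dimensional space $V$, spanned by $1$ and by differences $\rho(x,\cdot)-\rho(x',\cdot)$, with $\dim V>\binom{d+k+1}{d}$. Then $V_m(t')\ne\{0\}$ for all $t'\in\Theta$. Choose normalized weights $\bl'$ near $\bl$ for which the corresponding regular minimum $t_0$ is generic for $V$. Let $f_0:=\sum_i\lambda_i'\rho(x_i,\cdot)$, and let $f_*$ be given by Lemma \ref{Lem_key}.

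Let $\Omega$ be the set of $z\in\CC^p$ such that $\psi$ is holomorphic at $(z,t_0)$. It contains $X$ and is the complement of a proper analytic subset. Near $\Omega\times\{t_0\}$, we define $\rho(z,t')-\rho(z,t_0)$ by integrating $\psi$; the form $\psi\cdot dt'$ is closed in $t'$ by the identity theorem. Put $J(z):=J\rho(z,\cdot)$, and let $\cA$ be the complex affine hull of $J(\Omega)$. The direction space of $\cA$ contains $JV$, and $Jf_0,Jf_*\in\cA$. Moreover, the projection of $\cA$ to the first derivatives is $\CC^d$, since it contains $0$ and the vectors $\psi(x_i,t_0)$.

The convex hull of $J(\Omega)$ is the whole of $\cA$. Otherwise $\operatorname{Re}(\ell\circ J)\leq0$ for some nonconstant complex affine function $\ell$ on $\cA$. Then $\exp(\ell\circ J)$ would be bounded, hence constant by the theorems of Riemann and Liouville, which contradicts the definition of $\cA$.

\emph{Step 3: reaching $f_*$.}
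Choose $a=(a_1,\dots,a_q)\in\Omega^q$ so that the ranges of $dJ(a_i)$ span the direction space of $\cA$. Then $\Phi(a'):=\frac1q\sum_iJ(a_i')$ is a submersion into $\cA$ at $a$. Let $\omega$ be a holomorphic local right inverse with $\omega(\Phi(a))=a$. By Step 2, there is a finitely supported probability measure $\nu$ on $\Omega$ with
\[
 \frac12\Phi(a)+\frac12\int J\,d\nu=Jf_*.
\]
Put $l_n:=\lfloor n/(2q)\rfloor$ and $\alpha_n:=ql_n/n$. Choose $n-ql_n$ points of the support of $\nu$ that approximate $\nu$, and let $R_n$ be the average of $J$ over them. Put $c(\tau):=(1-\tau)Jf_0+\tau Jf_*$. There exists $\tau_1<1$ such that, for large $n$ and $\tau\in[\tau_1,1]$, the point $(c(\tau)-(1-\alpha_n)R_n)/\alpha_n$ lies in a fixed compact subset of the domain of $\omega$. Add $l_n$ copies of its image under $\omega$ to the chosen points. We obtain a path $\bz^{(n)}(\tau)\in\Omega^n$ along which the average of $J$ is exactly $c(\tau)$.

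For $\tau<1$, the function $(1-\tau)f_0+\tau f_*$ has zero gradient and positive definite Hessian at $t_0$. Hence $(\bz^{(n)}(\tau),t_0)\in I_n$ for $\tau\in[\tau_1,1)$. The sequence $\bz^{(n)}(\tau_1)$ approximates a measure $\mu$ with $\int J\,d\mu=c(\tau_1)$. Apply Step 1 first to a path of weights from $\bl$ to $\bl'$, with $K\subseteq X$. Then apply it to the segment from $\sum_i\lambda_i'\delta_{x_i}$ to $\mu$, with $K\subseteq\Omega$ and the constant zero $t_0$. For large $n$, after a permutation of the coordinates, we get $(\bz^{(n)}(\tau),t_0)\in I_n^0$ for $\tau\in[\tau_1,1)$.

The function $F(\bz,t'):=\frac1n\sum_i(\rho(z_i,t')-\rho(z_i,t_0))$ satisfies the assumptions of Lemma \ref{Lem_key} at $s^*:=\bz^{(n)}(1)$, because $\bz\mapsto JF(\bz,\cdot)$ is a submersion into $\cA$ there. The connected set $j(Y)$ given by that lemma contains $(\bz^{(n)}(\tau),t_0)$ for $\tau$ close to $1$, so it lies in $I_n^0$. In particular, $\partial_{\bz}\sum_i\psi(z_i,t')$ has rank $d$ on the complement $I$ of a proper analytic subset of $I_n^0$. Hence $\vartheta_n$ is a submersion on a dense open set, where $\ker d\vartheta_n$ is the kernel $\kappa$ of this matrix. If $\vartheta_n$ had a $k$-closed form, then \eqref{ker} and Proposition \ref{Pro_obs} would show that $\kappa\circ j$ is invariant under $A_{k+1}$, which is a contradiction.
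\end{proof}

The proof does not give an explicit threshold for $n$. Some threshold is needed, as the formulae of Ferguson \cite{Fer78} show.

\section{Examples}\label{Sec_ex}

First, we determine the location families with a closed-form likelihood solution. Scale families on $\RR_{++}$ reduce to this case by taking logarithms.

\begin{Pro}\label{Pro_loc}
Let $R:\RR\to\RR$ be real analytic with $\int_\RR\ee^{-R}<\infty$, and let $\psi(x,t):=-R'(x-t)$, $x,t\in\RR$. Then $\psi$ has the property $[E_4]$ if and only if one of the following holds:
\begin{enumerate}[(i)]
\item $R$ is a polynomial of degree $2$ or $4$;
\item $R'(u)=\ee^{\alpha u}P(\ee^{\beta u})$, $u\in\RR$, where $\alpha\in\RR$, $\beta>0$ and $P$ is a real polynomial of degree at most $4$.
\end{enumerate}
\end{Pro}

\begin{proof}
By integrability, $R$ is not bounded above on any half-line, so $R'$ takes both signs. If no sample of size two gave a regular solution, then $R''(u)/R'(u)=R''(v)/R'(v)$ would hold whenever $R'(u)<0<R'(v)$. Then $R'$ would be a multiple of an exponential function, which is impossible. By Theorem \ref{ThmA}, it remains to decide when $\deg(\psi)\leq4$.

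If the translation invariant space $V_\psi$ is finite-dimensional, then it is closed under differentiation. Hence its complexification has a basis $t^l\ee^{-\omega t}$, $\omega\in S$, $0\leq l<n_\omega$, where $S$ is finite and invariant under conjugation.

If $S$ has one element $\omega$, then $\omega=0$, since otherwise $R$ would be bounded on a half-line. So $R$ is a polynomial, necessarily of even degree, and the curve of $\psi$ is the rational normal curve of degree $\deg R-1$. This gives (i).

Let $S$ have at least two elements. For $\beta\neq0$, the functions $t$ and $\ee^{\beta t}$ are algebraically independent, and so are $\ee^{\beta t}$ and $\ee^{\beta't}$ if $\beta'/\beta$ is not rational. Thus $\deg(\psi)<\infty$ holds exactly when all $n_\omega$ are $1$ and $S=\{\alpha+l_0\beta,\dots,\alpha+l_q\beta\}$, with integers $0=l_0<\dots<l_q$ having no common divisor. The curve is then a monomial curve of degree $l_q$. By conjugation invariance, $S$ lies on the real axis or on a vertical line. In the second case, either $R$ is bounded on a half-line, or it is the sum of a linear and a bounded function, and both are excluded. This gives (ii).
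\end{proof}

\begin{Ex}[A curved exponential family]\label{Ex_curved}
The list above contains the normal, quartic exponential, Gumbel and log-gamma location families. For $R(u)=u^2+\ee^u$, the space $V_\psi$ is spanned by $1$, $t$ and $\ee^{-t}$. Thus the model is a curved exponential family, but $\deg(\psi)=\infty$, and $[E_k]$ fails for every $k$.
\proofend
\end{Ex}

In the remaining examples, regular minima exist for the following reason. At the true parameter, the score has mean zero, and both its covariance matrix and the expected Hessian of $-\ln p$ equal the positive definite Fisher information. The mean of an integrable random vector belongs to the convex hull of its range, so a finitely supported distribution has the same three moments.

\begin{Ex}[Lomax and Beta-type distributions]
Let $\alpha>0$ be known. The scores for the Lomax scale and for the second parameter of the Beta-type distribution in Barczy and P\'ales \cite[Section 5]{BP2} are
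\[
 \frac{\alpha x-t}{t(t+x)}\quad(x>0)\qquad\text{and}\qquad\frac1t+\ln x+(1-\alpha)\frac{x^t\ln x}{1-x^t}\quad(0<x<1),
\]
where $t>0$. The first has a pole at $t=-x$. For $\alpha\ne1$, the nonzero poles of the second that are nearest to the origin are $\pm2\pi\mathrm{i}/\ln x$. Hence both have infinite rank, and $[E_k]$ fails for every $k$. Theorem \ref{ThmC} applies as well, in the second case after the substitution $x=\ee^{-y}$. Therefore these two MLEs, which were compared in \cite{BP2} without being computed, have no closed form. On the other hand, the Gamma shape score has degree one, with the inverse digamma function as a link.
\proofend
\end{Ex}

\begin{Ex}[Weibull, logistic and Cauchy distributions]
For the two-parameter Weibull family, with $y=\ln x$, the loss is $\ee^{ay-b}-ay+b-\ln a$, where $a>0$ and $b\in\RR$. The logistic location score is $\tanh((x-t)/2)$. For the Cauchy location and scale, the loss is $\ln((x-\mu)^2+\sigma^2)-\ln\sigma$. All three scores are meromorphic and have infinite rank, as one sees from the exponents in the first case and from the poles in the other two. The likelihood equations have unique solutions, by convexity in the first two cases, and by \cite[Theorem 3.2]{OO} for at least three distinct observations in the third. By Theorem \ref{ThmC}, for every $k$ and all sufficiently large $n$, there is an open set of samples of size $n$ on which the MLE has no $k$-closed form.
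\proofend
\end{Ex}

\end{document}
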